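# Cheap Jacobians from the forward mode: automatic differentiation of explicit Runge-Kutta methods for smooth optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The recursive discretization of an optimal control problem with $N$ time steps has about $N$ variables. Hence, the forward mode of Automatic Differentiation (AD) ordinarily spends $N$ simulations on one gradient. We show that this factor disappears if derivatives are required only to the accuracy of the integrator. Let an explicit Runge-Kutta method of order $\nu$ be used with step size $h=1/N$. Assume that the control has $\nu$ and the right-hand side has $\nu+1$ bounded derivatives in the Euclidean norm. Then the complete Jacobian of the final state with respect to the control is obtained with error $\mathcal O(h^\nu)$ in the $L^2$ operator norm from $\mathcal O(N)$ directional derivatives of the right-hand side and $\mathcal O(nN)$ arithmetic operations. The constants depend on the derivative bounds, but not on the state dimension $n$. For a correspondingly smoother right-hand side, $\mathcal O(N)$ directional derivatives also determine all derivatives of the trajectory up to any fixed order. For the Jacobian of the discrete problem and small $\delta$, we prove that the worst-case number of evaluations that a deterministic algorithm needs for the error $\delta h^\nu$ is of the exact order $N\min\{n,N,\delta^{-2/(2\nu+1)}\}$.

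**Keywords** Optimal control · Automatic differentiation · Forward mode · Sensitivity equation · Complexity

## 1 Introduction

Many processes are described by ordinary differential equations that can be steered by a control function. A common way to optimize such a process is the *recursive discretization*. The control is represented on a time grid, the state is computed by an integration scheme, and the optimizer is supplied with derivatives with respect to the control values. It needs the gradient of the objective, the Jacobian of the final state if there are terminal constraints, and often second derivatives.

Automatic Differentiation (AD) provides this information, see [10]. Its accuracy for Runge-Kutta methods is well understood. Walther [22] proved for explicit methods of order at most four that the forward mode retains the order of the method, and that the reverse mode does so if the weights are positive. More general order results for discrete adjoints are contained in Sandu [18] and Sanz-Serna [19]. The convergence of the optimal solutions was analyzed by Hager [11] and by Bonnans and Laurent-Varin [4].

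The cost of the two modes is very different. The reverse mode gives one gradient at a fixed multiple of the cost of a simulation [1, 10]. The forward mode needs one sweep for each of the $N$ control values, and hence of the order of $N^2$ time steps. It is set aside for this reason in [22, Section 4], and the same scaling underlies later comparisons [16, 20]. For the Jacobian of $n$ final states, neither mode is cheap: the better one takes of the order of $N\min\{n,N\}$ steps.

These counts refer to the exact derivative of the discrete problem. However, [9, 22] distinguish this derivative from an approximation of order $\nu$ to the continuous derivative, and [22] closes by asking which of the two should be used. The present paper shows that they have different complexity. We assume throughout that the control has $\nu$ bounded derivatives and the right-hand side at least $\nu+1$. All constants depend on these bounds, so the results concern nonstiff problems. They do not depend on $n$. We obtain three results.

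First, the forward mode alone yields the complete continuous Jacobian of the final state, with error $\mathcal O(h^\nu)$ in the $L^2$ operator norm, at the cost of a bounded number of simulations (Theorem 4.2). This includes all linear algebra. In the worst case, the reverse mode can improve on it by at most a constant factor, even for a single gradient (Corollary 5.3).

Second, reproducing the discrete gradient or Jacobian up to the error $\delta h^\nu$ with small $\delta$ takes as many forward evaluations as
$$\min\{n,\;N,\;\delta^{-2/(2\nu+1)}\}$$
simulations, up to constant factors (Theorem 5.2). The lower bound applies to all deterministic algorithms. For the Jacobian, it persists if the reverse mode is admitted.

Third, if the right-hand side has $\nu+k$ bounded derivatives, then $\mathcal O(N)$ forward evaluations determine the first $k$ derivatives of the entire trajectory with error $\mathcal O(h^\nu)$ (Theorem 6.2). In the second and third result, only evaluations of the right-hand side and its directional derivatives are counted.

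Our algorithms compute small corrections on coarse grids. This idea goes back to sparse grids [6, 21] and multilevel methods for parametric problems [14]. The closest work of this kind is that of Daun and Heinrich [8] on initial value problems with a finite-dimensional parameter. In our setting, the time at which the control is perturbed acts as the parameter. The smoothness in this parameter equals the order of the integrator, and the usual multilevel argument then loses logarithmic factors in both cost and error. We remove them by exploiting that the singular values of the Jacobian decay with the exponent $\nu+\frac12$ rather than $\nu$. We also borrow the merging of singular value decompositions along a tree [15] and the use of $p$-summable expansions [7].

Other approaches without adjoints include random directional derivatives [2], whose variance grows with the number of variables, as well as operator learning [5] and linear algebra [13] without the transpose. There, each query applies the complete operator. Here, the unit of cost is one evaluation of the right-hand side, and most directions are integrated with very few steps.

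Sections 2 and 3 introduce the continuous and the discrete problem. Section 4 treats the continuous Jacobian, Section 5 the discrete Jacobian, and Section 6 higher derivatives. Section 7 illustrates the operation count, and Section 8 contains conclusions.

## 2 The continuous optimal control problem and its derivatives

We study the problem
$$\text{Minimize } J(u)=\varphi(y(1))\quad\text{s.t.}\quad y'(t)=f(y(t),u(t)),\quad t\in[0,1],\quad y(0)=y^0, \tag{1}$$
with $y(t)\in\mathbb R^n$. The control is scalar for ease of notation, and we write $y=\psi(u)$. The symbol $|\cdot|$ denotes the Euclidean norm and $\|\cdot\|$ the induced norm of a linear or multilinear map. Furthermore, $\|X\|_F$ is the Hilbert-Schmidt norm of an operator $X$, and $\sigma_1(X)\ge\sigma_2(X)\ge\dots$ are its singular values.

We fix an integer $\nu\ge1$ and a number $\Lambda\ge2$. For $k\ge1$, we use the following hypothesis.

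**Assumption $(A_k)$.** The function $f$ is $\nu+k$ times continuously differentiable, and its derivatives of the orders $0,\dots,\nu+k$ have norm at most $\Lambda$ on $\mathbb R^n\times[-2\Lambda,2\Lambda]$. The control satisfies $u\in W^{\nu,\infty}(0,1)$ and $\|u^{(i)}\|_\infty\le\Lambda$ for $0\le i\le\nu$. The gradient $\nabla\varphi$ is bounded by $\Lambda$ and has Lipschitz constant $\Lambda$.

Set $A(t)=f_y(y(t),u(t))$ and $B(t)=f_u(y(t),u(t))$, and let $\Phi(t,\tau)$ be the transition matrix of $v'=Av$. The sensitivity equation shows that the Jacobian $K$ of $u\mapsto y(1)$ and the gradient $g$ of $J$ are given by
$$Kd=\int_0^1S(t)d(t)\,dt,\qquad S(t)=\Phi(1,t)B(t),\qquad g(t)=\nabla\varphi(y(1))\cdot S(t). \tag{2}$$
Hence, computing the Jacobian means computing the curve $S$. We measure an error $e:[0,1]\to\mathbb R^n$ in this curve by
$$\|e\|_{(q)}=\sup_{|v|=1}\|v\cdot e\|_{L^q(0,1)}.$$
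This is the norm of $d\mapsto\int e\,d$ as an operator from $L^{q'}$ to $\mathbb R^n$, where $1/q+1/q'=1$.

## 3 The discrete optimal control problem and the cost of differentiation

We fix an explicit Runge-Kutta method of classical order $\nu$ with $s$ stages, coefficients $a_{lm}$, weights $b_l$, and nodes $c_l=\sum_m a_{lm}\in[0,1]$. The weights may have any sign. From now on, $C$ and $c$ denote positive constants that depend only on the method, on $\nu$ and $\Lambda$, and on $q$ and $k$ where these occur.

Let $N=2^L$ with $L\ge1$, $h=1/N$, and $t_i=ih$. The state is approximated by $y_0=y^0$ and
$$y_{i+1}=y_i+hF(y_i,U_i),\qquad F(y_i,U_i)=\sum_{l=1}^sb_lf_l,\qquad f_l=f\Big(y_i+h\sum_{m<l}a_{lm}f_m,\;U_{il}\Big). \tag{3}$$
We assume that the stage controls $U_i\in\mathbb R^s$ satisfy $|U_{il}-u(t_i+c_lh)|\le\Lambda h^\nu$. This admits exact as well as interpolated values.

We put $y_h(t_i)=y_i$ and define $y_h(t)$ between the grid points by one shortened step. With $B_h(t)=f_u(y_h(t),u(t))$, one has
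$$|y_h(t)-y(t)|+|B_h(t)-B(t)|\le Ch^\nu,\qquad t\in[0,1]. \tag{4}$$

An algorithm knows $u$, $U$, $y^0$, and $\varphi$, but it has access to $f$ only through calls. A *tangent call* returns $f$ and $f_y\dot y+f_u\dot u$ at a chosen point for a chosen direction $(\dot y,\dot u)$. An *adjoint call* returns $f$, $f_y^T\bar y$, and $f_u^T\bar y$ for a chosen weight $\bar y$. These are the operations that the forward and the reverse mode provide at a fixed multiple of the cost of $f$. Our algorithms make no adjoint calls.

For $\tau<t$ and $M\ge1$, consider $M$ equal Runge-Kutta steps from $\tau$ to $t$ with the control $u$ and the initial value $y_h(\tau)$. Let $R_M(t,\tau)$ be the derivative of the result with respect to the initial value, and put $R_M(t,t)=\mathrm{Id}$. The forward mode evaluates one product $R_M(t,\tau)v$ with $sM$ tangent calls. For grid points $\tau\le t$, let $\Phi_h(t,\tau)$ be the corresponding derivative of the recursion (3).

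**Lemma 3.1 (Accuracy of tangents).** *Under Assumption $(A_1)$, the estimate (4) holds, and*
$$\|R_M(t,\tau)-\Phi(t,\tau)\|\le C(t-\tau)\Big[\Big(\frac{t-\tau}M\Big)^\nu+h^\nu\Big],\qquad \|\Phi_h(t,\tau)-\Phi(t,\tau)\|\le C(t-\tau)h^\nu .$$

**Proof:** Differentiating a Runge-Kutta method gives the same method applied to the system $y'=f(y,u(t))$, $v'=f_y(y,u(t))v$, see [3, 19, 22]. For $|v(\tau)|=1$, all exact and numerical values of $v$ are bounded by $C$. On this set, the right-hand side of the system has $\nu$ derivatives bounded by $C$.

The Taylor expansions of the exact and the numerical solution in the step size $H$ agree through order $\nu$. Their remainders involve the derivative of order $\nu+1$ of the solution and the derivatives of order $\nu$ of the stage slopes [12, Theorem II.3.1]. The chain rule bounds these by $C$, independently of $n$. Hence, the local error is at most $CH^{\nu+1}$. This bound extends from $u\in C^\nu$ to $u\in W^{\nu,\infty}$ by mollification. The discrete Gronwall inequality gives the global error $C(t-\tau)H^\nu$ for exact initial values and stage controls.

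A perturbation of the initial state and the stage controls by $Ch^\nu$ changes all stage values of $y$ by at most $Ch^\nu$. This proves (4). It changes the derivative of one step by at most $CHh^\nu$, and hence the product of these derivatives by at most $C(t-\tau)h^\nu$. □

Finally, we divide $[0,1]$ into $2^j$ equal cells. Let $Q_j$ denote interpolation by a polynomial of degree less than $\nu$ on each cell, at $\nu$ equidistant interior nodes. Put $D_0=Q_0$ and $D_j=Q_j-Q_{j-1}$. These operators act locally and are uniformly bounded in the maximum norm. Therefore, if $\|x\|_{W^{\nu,\infty}}\le C$ and $\sup|x_h-x|\le Ch^\nu$, then
$$\|x-Q_jx_h\|_\infty+\|D_jx_h\|_\infty\le C2^{-j\nu},\qquad0\le j\le L. \tag{5}$$
This holds for functions with values in any finite-dimensional normed space, with the same constant.

## 4 Forward mode of AD for the continuous Jacobian

Up to the error $\mathcal O(h^\nu)$, the curve $S$ is the sum of the corrections $D_jS$, $0\le j\le L$. The correction $D_jS$ is described by $\nu2^j$ vectors of size $2^{-j\nu}$. If these vectors are formed locally and only then transported to the final time, $2^{L-j}$ steps for each of them give the error $\mathcal O(h^\nu)$. Every level then costs $\mathcal O(N)$ calls.

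To make the contributions of the levels summable, we collect neighbouring vectors in blocks. A few dominant directions of each block receive more steps, and all others receive fewer. The dominant directions are found by a variant of the Gram-Schmidt process with pivoting.

**Lemma 4.1 (Dominant directions).** *For $Z\in\mathbb R^{n\times m}$ and $r\ge1$, one can compute in $\mathcal O(nm^2r)$ operations an orthogonal projection $P$ of rank at most $r$, given by an orthogonal basis of its range, such that $\|(\mathrm{Id}-P)Z\|\le r^{-1/4}\|Z\|_F$.*

**Proof:** Start with $P=0$. Let $Y_i$ be the columns of $Y=(\mathrm{Id}-P)Z$, and stop if $Y=0$. We have
$$\sum_i|Y^TY_i|^2=\|Y^TY\|_F^2\ge\|Y\|^4,\qquad\sum_i|Y_i|^2\le\|Z\|_F^2 .$$
Hence, the largest of the quotients $|Y^TY_i|^2/|Y_i|^2$ is at least $\|Y\|^4/\|Z\|_F^2$. Adding the corresponding column to the range of $P$ reduces $\|Y\|_F^2$ by this quotient and does not increase $\|Y\|$. After $r$ steps, $r\|Y\|^4\le\|Z\|_F^4$. □

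Let $2\le q<\infty$ and $\gamma=1/(4q(\nu+1))$. For each level $j$, we choose a power of two $m_j\ge2$ and set
$$\beta_j=\min\{1,m_j2^{-j}\},\qquad w_j=m_j^\gamma,\qquad r_j=\lceil m_j^{1/2}\rceil,$$
$$M_j^0=\big\lceil N\beta_j^{1+1/(2\nu)}\big\rceil,\qquad M_j^\pm=\big\lceil2^{L-j}w_j^{\pm1}\big\rceil .$$
The *blocks* of level $j$ are the dyadic intervals of length $\beta_j$. For $j\ge1$, they are unions of cells of level $j-1$. The right end point of an interval $I$ is denoted by $t_I$.

**Algorithm 1: Multilevel forward differentiation**

> For $j=0,\dots,L$ and each block $I$ of level $j$:
>
> 1. At the nodes $\tau\in I$ of $Q_j$ and, if $j\ge1$, of $Q_{j-1}$, compute $x(\tau)=R_{M_j^0}(t_I,\tau)B_h(\tau)$. Set $z=D_jx$ on $I$.
> 2. Let the columns of $Z$ be the coefficients of $z$ in an $L^2(I)$-orthonormal basis of the piecewise polynomials of level $j$. Compute $P$ by Lemma 4.1 with $r=r_j$.
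> 3. On $I$, set $\hat S_j=R_{M_j^+}(1,t_I)Pz+R_{M_j^-}(1,t_I)(\mathrm{Id}-P)z$.
>
> Return $\hat S=\sum_j\hat S_j$ and $\hat g=\nabla\varphi(y_N)\cdot\hat S$.

In Step 3, the first matrix is applied only to a basis of the range of $P$. The second is applied to the columns of $(\mathrm{Id}-P)Z$.

**Theorem 4.2 (Cheap Jacobian).** *Let Assumption $(A_1)$ hold and $2\le q<\infty$.*

*(a) Let $m_j$ be the least power of two with $m_j\ge(2+\min\{j,L-j\})^{2/\gamma}$. Then Algorithm 1 needs at most $CN$ tangent calls and $CnN$ further arithmetic operations, and*
$$\|\hat S-S\|_{(q)}+\|\hat g-g\|_{L^q}\le Ch^\nu,\qquad\|\hat S-S\|_\infty\le CL^{2\nu+1}h^\nu .$$
*If only $\hat g$ is required, it suffices to store $CL^C$ state vectors and $CN$ scalars.*

*(b) With $m_j=2$ and with Step 2 replaced by $P=0$, the algorithm needs at most $CNL$ tangent calls, and $\|\hat S-S\|_\infty\le CLh^\nu$.*

**Proof:** We first estimate the error and the cost for arbitrary $m_j$. Put $S_h(\tau)=\Phi(1,\tau)B_h(\tau)$. Since $\|S\|_{W^{\nu,\infty}}\le C$, the estimates (4) and (5) give
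$$\Big\|S-\sum_{j=0}^LD_jS_h\Big\|_\infty\le Ch^\nu. \tag{6}$$

Fix a level $j$ and a block $I$. Because of $\beta_j/M_j^0\le h\beta_j^{-1/(2\nu)}$, Lemma 3.1 yields
$$|x(\tau)-\Phi(t_I,\tau)B_h(\tau)|\le C\beta_j^{1/2}h^\nu .$$
In particular, $x$ differs by at most $Ch^\nu$ from the smooth function $\Phi(t_I,\cdot)B$. Since $D_j$ commutes with constant matrices, we obtain on $I$
$$|\Phi(1,t_I)z-D_jS_h|\le C\beta_j^{1/2}h^\nu,\qquad|z|\le C2^{-j\nu}. \tag{7}$$

The error of Step 3 is $\hat S_j-\Phi(1,t_I)z=e_j^++e_j^-$, where
$$e_j^+=E^+Pz,\qquad e_j^-=E^-(\mathrm{Id}-P)z,\qquad E^\pm=R_{M_j^\pm}(1,t_I)-\Phi(1,t_I).$$
By Lemma 3.1, one has $\|E^+\|\le C\big((2^jh/w_j)^\nu+h^\nu\big)$ and $\|E^-\|\le C(2^jhw_j)^\nu$. Hence,
$$|e_j^+|\le Ch^\nu(w_j^{-\nu}+2^{-j\nu}),\qquad|e_j^-|\le Ch^\nu w_j^\nu. \tag{8}$$

The second bound can be improved in the mean, because the same matrix $E^-$ acts on the whole block. We have $\|Z\|_F=\|z\|_{L^2(I)}\le C2^{-j\nu}\beta_j^{1/2}$. For every unit vector $v$, Lemma 4.1 therefore gives
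$$\|v\cdot e_j^-\|_{L^2(I)}=|v^TE^-(\mathrm{Id}-P)Z|\le Ch^\nu w_j^\nu\,m_j^{-1/8}\beta_j^{1/2}.$$
We add the squares over the $1/\beta_j$ blocks and use $\|\cdot\|_{L^q}\le\|\cdot\|_{L^2}^{2/q}\|\cdot\|_{L^\infty}^{1-2/q}$ together with (8). By the choice of $\gamma$, this yields
$$\|e_j^-\|_{(q)}\le Ch^\nu w_j^\nu\,m_j^{-1/(4q)}=Ch^\nu w_j^{-1}. \tag{9}$$
With
$$W=1+\sum_{j=0}^L\big(w_j^{-1}+m_j\beta_j^{1/(2\nu)}\big),$$
it follows from (6)–(9) that
$$\|\hat S-S\|_{(q)}\le CWh^\nu,\qquad\|\hat S-S\|_\infty\le Ch^\nu\sum_{j=0}^Lw_j^\nu. \tag{10}$$

Next, we count the calls on level $j$. Step 1 needs at most
$$C2^jM_j^0\le C\big(2^j+Nm_j\beta_j^{1/(2\nu)}\big)$$
calls. If $\beta_j=1$, then $t_I=1$ and Step 3 needs none. Otherwise, there are $2^j/m_j$ blocks, and Step 3 needs at most
$$C\frac{2^j}{m_j}\big(r_jM_j^++m_jM_j^-\big)\le C\big(Nw_jm_j^{-1/2}+Nw_j^{-1}+2^j\big)\le C\big(Nw_j^{-1}+2^j\big)$$
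calls, since $\gamma\le1/4$. Thus, the total is at most $CNW$.

In case (a), we have $w_j\ge(2+\min\{j,L-j\})^2$, so that $\sum_jw_j^{-1}\le C$. Moreover, $m_j\beta_j^{1/(2\nu)}\le m_j^{3/2}2^{-j/(2\nu)}$, and $m_j$ is bounded by a fixed polynomial in $j$. Hence, $W\le C$. Since $w_j\le CL^2$, both estimates for $\hat S$ follow from (10). The estimate for $\hat g$ follows from (2) and (4).

Each Runge-Kutta step involves $\mathcal O(n)$ arithmetic operations besides its calls, and each block requires $\mathcal O(nm_j^3)$ more. Since $m_j$ is also bounded by a fixed polynomial in $L-j$, one has $\sum_j2^jm_j^3\le CN$. The functions $\hat S_j$ are added from the coarsest to the finest level in $\mathcal O(nN)$ operations.

For the storage bound, compute $y_N$ first. Then repeat the integration (3), and treat the nodes of all levels as they are passed. Level $j$ keeps only the $\mathcal O(m_j)$ vectors of its current block. The results of Step 3 are multiplied by $\nabla\varphi(y_N)$ at once.

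In case (b), $w_j$ is a constant and $W\le CL$. The count of calls and the second estimate in (10) do not use Lemma 4.1, so they remain valid. □

The bound carries over to a complete optimization if the problem is strongly convex on a set of smooth controls.

**Corollary 4.3 (Optimization without adjoints).** *Let $\mathcal U\subset L^2(0,1)$ be nonempty, closed, and convex, and let $(A_1)$ hold for all $u\in\mathcal U$. Suppose that*
$$\langle g(u)-g(\tilde u),u-\tilde u\rangle\ge\mu\|u-\tilde u\|_{L^2}^2\quad\text{for all }u,\tilde u\in\mathcal U$$
*with $\mu>0$. For $0<\varepsilon\le1$, the minimizer of $J$ over $\mathcal U$ can be computed with $L^2$ error $\varepsilon$ from $C\varepsilon^{-1/\nu}$ tangent calls. Here, $C$ also depends on $\mu$, and projections onto $\mathcal U$ are not counted.*

**Proof:** By Gronwall's inequality, $g$ has an $L^2$ Lipschitz constant $C_0$ on $\mathcal U$. The projected gradient step with step length $\mu/C_0^2$ is a contraction with some factor $\rho<1$, and its fixed point is the minimizer. Choose $\rho<\rho_1<1$. In iteration $i$, replace $g$ by $\hat g$, computed with the least admissible $N\ge\rho_1^{-i/\nu}$. The errors satisfy $e_{i+1}\le\rho e_i+C\rho_1^i$, and hence $e_i\le C\rho_1^i$. The numbers of calls are bounded by a geometric sum whose last term is $\mathcal O(\varepsilon^{-1/\nu})$. □

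## 5 Forward mode of AD for the discrete Jacobian

Let $K_h$ be the derivative of $y_N$ in (3) with respect to all stage controls. The directions $d=(d_0,\dots,d_{N-1})$ with $d_i\in\mathbb R^s$ carry the norm $\|d\|_h^2=h\sum_i|d_i|^2$. The *discrete gradient* is the functional $\nabla\varphi(y_N)^TK_h$, which the reverse mode computes exactly. Errors in both objects are measured in the induced operator norm. We abbreviate
$$\alpha=\nu+\tfrac12,\qquad\theta=1+\tfrac1{8\nu},\qquad j_0=s\nu+1 .$$

For a dyadic interval $I=[t_I-\ell,t_I)$ with $\ell\ge h$, we define the local Jacobian
$$K_Id=h\sum_{t_i\in I}\Gamma_id_i,\qquad\Gamma_i=\Phi_h(t_I,t_{i+1})F_U(y_i,U_i)\in\mathbb R^{n\times s}.$$
Then $K_h=K_{[0,1)}$. The next lemma adapts Weyl's classical argument for smooth kernels.

**Lemma 5.1 (Singular values).** *Under Assumption $(A_1)$, one has $\|K_I\|\le C\ell^{1/2}$, and $\sigma_j(K_I)\le C(\ell/j)^\alpha$ for $j\ge j_0$.*

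**Proof:** The first bound follows from $\|K_I\|_F^2=h\sum_i\|\Gamma_i\|_F^2$. By Lemma 3.1, $\Gamma_i$ differs by at most $Ch^\nu$ from the value at $t_i$ of
$$\Gamma(t)=\Phi(t_I,t+h)\,F_U\big(y(t),u(t+c_1h),\dots,u(t+c_sh)\big).$$
This function is bounded by $C$ in $W^{\nu,\infty}$ on $[t_I-\ell,t_I-h]$.

Let $1\le r\le\ell/h$. Replace $\Gamma$ by Taylor polynomials of degree less than $\nu$ on $r$ equal subintervals. This gives $K_I=X+Y$ with $\operatorname{rank}X\le s\nu r$ and $\|Y\|_F\le C\ell^{1/2}(\ell/r)^\nu$. Therefore,
$$\sigma_{j_0r}(K_I)\le\sigma_r(Y)\le r^{-1/2}\|Y\|_F\le C(\ell/r)^\alpha .$$
For $r>\ell/h$, the left-hand side vanishes, since $\operatorname{rank}K_I\le s\ell/h$. Taking $r=\lfloor j/j_0\rfloor$ proves the claim. □

Now let $I$ consist of a left half $I'$ and a right half $I''$, each of length $\ell$. With $T=\Phi_h(t_I,t_{I'})$, one has $K_I=[\,TK_{I'},\;K_{I''}\,]$. We approximate $T$ by
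$$T_0=\mathrm{Id},\qquad T_M=R_M(t_I,t_{I'})\quad(1\le M<N\ell),\qquad T_{N\ell}=T .$$
One product with $T_M$ takes $sM$ tangent calls. Lemma 3.1 gives
$$\|T_M-T\|\le C\ell(\ell/M)^\nu\quad(M\ge1),\qquad\|T_M-T\|\le C\ell(M+1)^{-\nu}\quad(M\ge0). \tag{11}$$

**Algorithm 2: Forward differentiation with tolerance $\delta\in(0,1]$**

> For the intervals of length $h$, compute $\hat K_I=K_I$.
>
> For $\ell=h,2h,\dots,1/2$, set $\rho=(\ell^{3/4}/\delta)^{1/\alpha}$. For each dyadic interval $I=I'\cup I''$ of length $2\ell$:
>
> 1. Compute a singular value decomposition $\hat K_{I'}=\sum_j\hat\sigma_jv_jd_j^*$.
> 2. For $j<j_0$, set $M_j=\lceil N\ell\min\{1,\rho\}\rceil$. For $j\ge j_0$, let $M_j$ be the largest element of $\{0,1,2,4,\dots,N\ell\}$ that does not exceed $N\ell(\rho/j)^\theta$.
> 3. Set $\hat K_I=\big[\sum_j\hat\sigma_j(T_{M_j}v_j)d_j^*,\;\hat K_{I''}\big]$.

Together with the two obvious exact methods, this algorithm is optimal.

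**Theorem 5.2 (Complexity of discrete derivatives).** *There is a constant $\delta_0>0$ with the following property. Let $n\ge3$, $N\ge8$, $0\le\delta\le\delta_0$, and*
$$\kappa=\min\{n,\;N,\;\delta^{-2/(2\nu+1)}\},$$
*where the last entry is omitted for $\delta=0$.*

*(a) Under Assumption $(A_1)$, $CN\kappa$ tangent calls suffice to compute $K_h$ and the discrete gradient with error at most $\delta h^\nu$.*

*(b) Every deterministic algorithm that uses only tangent calls and attains this error in the discrete gradient for all data satisfying $(A_1)$ makes at least $cN\kappa$ calls for some of these data.*

*(c) For $K_h$, the same lower bound holds even if adjoint calls are admitted.*

**Proof:** (a) Propagating all $sN$ unit directions gives $K_h$ exactly with $CN^2$ calls. Assembling $f_y$ and $f_u$ at all stages gives it exactly with $CNn$ calls. It remains to analyze Algorithm 2.

The intervals of length $h$ cost $CN$ calls in total. Since $\theta>1$, we have
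$$\sum_{j\ge1}\min\{1,(\rho/j)^\theta\}\le\int_0^\infty\min\{1,(\rho/x)^\theta\}\,dx\le C\rho .$$
Hence, one interval of length $2\ell$ costs at most $C(1+N\ell\rho)$ calls. There are $1/(2\ell)$ such intervals. The total over all dyadic $\ell$ is at most
$$CN+CN\delta^{-1/\alpha}\sum_\ell\ell^{3/(4\alpha)}\le CN\delta^{-1/\alpha}.$$

Put $\varepsilon=\delta h^\nu$, and let $e_\ell$ be the largest error $\|\hat K_I-K_I\|$ among the intervals of length $\ell$. The new error introduced in Step 3 is
$$\Delta=\sum_j\hat\sigma_j\,(T_{M_j}-T)v_jd_j^* .$$
We collect the indices $j<j_0$ in one class and group the other indices by the value $M$ of $M_j$. A class with smallest index $j$ and step number $M$ contributes at most
$$\|T_M-T\|\,\hat\sigma_j\le\|T_M-T\|\,\big(\sigma_j(K_{I'})+e_\ell\big)$$
to $\|\Delta\|$. By the second bound in (11), the terms with $e_\ell$ add up to at most $C\ell e_\ell$.

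We turn to the terms with $\sigma_j(K_{I'})$. For the first class, this term vanishes if $\rho\ge1$. If $\rho<1$, the first bound in (11) shows that it is at most
$$C\ell\,h^\nu\rho^{-\nu}\ell^{1/2}\le C\ell^{3/2}h^\nu\rho^{-\alpha}=C\varepsilon\ell^{3/4}.$$
For any other class, the term vanishes if $M=N\ell$. If $M<N\ell$, the definition of $M_j$ gives $(\rho/j)^\theta<2(M+1)/(N\ell)$. By (11) and Lemma 5.1, the term is then at most
$$C\ell(M+1)^{-\nu}\,\ell^\alpha\rho^{-\alpha}\Big(\frac{M+1}{N\ell}\Big)^{\alpha/\theta}=C\varepsilon\ell^{3/4}\Big(\frac{M+1}{N\ell}\Big)^{\alpha/\theta-\nu}.$$
Since $\alpha/\theta>\nu$, the sum over $M=0,1,2,4,\dots$ with $M<N\ell$ is at most $C\varepsilon\ell^{3/4}$.

Using $\|T\|\le1+C\ell$, we arrive at
$$e_{2\ell}\le\sqrt2\,\big((1+C\ell)e_\ell+C\varepsilon\ell^{3/4}\big),\qquad e_h=0 .$$
Thus, $\tilde e_\ell=\ell^{-1/2}e_\ell$ satisfies $\tilde e_{2\ell}\le(1+C\ell)\tilde e_\ell+C\varepsilon\ell^{1/4}$. Both $\prod_\ell(1+C\ell)$ and $\sum_\ell\ell^{1/4}$ are bounded over the dyadic lengths, so $e_1\le C\varepsilon$. Running the algorithm with a small fixed multiple of $\delta$ proves (a).

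(b), (c) We construct two right-hand sides that the algorithm cannot distinguish. Let $\chi$ be a smooth function with support in $(0,1)$ and integral one. Let $r$ be an integer with $1\le r\le\min\{(n-1)/2,N/6\}$, and put $H=h\lfloor N/(6r)\rfloor$. Then $1/(12r)\le H\le1/(6r)$.

For a continuous function $\omega$ with compact support, the quadrature sum
$$h\sum_{i\in\mathbb Z}\sum_lb_l\,\omega(ih+c_lh-\xi)$$
is continuous in the shift $\xi$. Its mean over $\xi\in[0,h]$ is $\int\omega$, so it equals $\int\omega$ for some shift. Choose such shifts $\xi$ for $\chi(\cdot/H)$ and $\zeta$ for $\chi(\cdot/h)$, and set
$$\xi_j=(2j-1)H+\xi\quad(1\le j\le r),\qquad\zeta_i=\tfrac12+ih+\zeta\quad(0\le i\le N/2-2).$$
The intervals $(\xi_j,\xi_j+H)$ are disjoint and lie in $(0,\frac12)$. The intervals $(\zeta_i,\zeta_i+h)$ are disjoint and lie in $(\frac12,1)$.

We use the state $(\tau,x,z)\in\mathbb R\times\mathbb R^r\times\mathbb R^r$ and keep any remaining components constant. Let $\mathbf e_j$ be the unit vectors of $\mathbb R^r$. For vectors $v_i,w_i\in\mathbb R^r$ of norm at most one, consider
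$$\begin{aligned}\tau'&=1,\\ x'&=\eta H^{\nu+1}\sin(u/H)\sum_j\chi\Big(\frac{\tau-\xi_j}H\Big)\mathbf e_j,\\ z'&=\eta h^{\nu+1}\sum_i\chi\Big(\frac{\tau-\zeta_i}h\Big)\sin\Big(\frac{v_i\cdot x}h\Big)w_i,\end{aligned} \tag{12}$$
with $y^0=0$, $u=0$, and $U=0$. Since the supports are disjoint, $(A_1)$ holds for a sufficiently small constant $\eta>0$. The stage values of the state are $(t_i+c_lh,0,0)$.

Let the direction $d^j$ equal one at the stage times in $[\xi_j,\xi_j+H]$ and zero elsewhere. Then $\|d^j\|_h^2\le3sH$. By the choice of $\xi$, the tangent in this direction satisfies $\dot x=\eta H^{\nu+1}\mathbf e_j$ and $\dot z=0$ at the time $\frac12$. Afterwards, $\dot x$ is constant. By the choice of $\zeta$, the $z$-component of $K_hd^j$ is
$$\eta^2H^{\nu+1}h^{\nu+1}\sum_i(v_i\cdot\mathbf e_j)\,w_i. \tag{13}$$

Run the algorithm for the right-hand side with all $w_i=0$, and suppose that it makes at most $Nr/16$ calls. Consider the calls with $\tau\in(\zeta_i,\zeta_i+h)$. Let $P_i$ be the projection onto the orthogonal complement of all vectors $x$ and $\dot x$ occurring in them. Let $P_i'$ be the corresponding projection for the weights $\bar z$ of the adjoint calls among them. If $v_i$ lies in the range of $P_i$ and $w_i$ in the range of $P_i'$, then (12) gives the same answer to every call. Hence, the algorithm returns the same result.

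Each call contributes at most two vectors. Taking traces, we obtain
$$\sum_{j=1}^r\sum_i\big(2-|P_i\mathbf e_j|^2-|P_i'\mathbf e_j|^2\big)\le Nr/8 .$$
Choose $j$ such that the inner sum is at most $N/8$, and set $v_i=P_i\mathbf e_j$ and $w_i=P_i'\mathbf e_j$. The inequality $ab\ge a+b-1$ for $a,b\in[0,1]$ gives
$$\sum_i(v_i\cdot\mathbf e_j)(w_i\cdot\mathbf e_j)\ge\frac N2-1-\frac N8\ge\frac N8 .$$
By (13), the two Jacobians differ in norm by at least
$$\frac{\eta^2H^{\nu+1}h^\nu}{8\sqrt{3sH}}\ge c_0\,r^{-\alpha}h^\nu \tag{14}$$
with a constant $c_0>0$. If there are no adjoint calls, we may instead take $w_i=\mathbf e_1$. Then (14) is a lower bound for the difference of the discrete gradients of the fixed objective $\varphi=z_1$.

Finally, choose $\delta_0<\min\{1,c_0/2\}$ and $0<c_*\le1/6$ with $c_0c_*^{-\alpha}>2$. The integer $r=\max\{1,\lfloor c_*\kappa\rfloor\}$ is admissible, and (14) exceeds $2\delta h^\nu$. Thus, the algorithm fails for one of the two right-hand sides. A correct algorithm therefore makes more than $Nr/16\ge c_*N\kappa/32$ calls. □

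Part (a) also applies if the stage controls are interpolated from grid values, as in [22]. One only has to compose $K_h$ with the interpolation map, provided that this map is uniformly bounded in the discrete $L^2$ norms.

The same construction shows that Theorem 4.2 has the best possible order.

**Corollary 5.3 (Optimality for the continuous gradient).** *Let $n\ge3$ and $N\ge8$. Every deterministic algorithm with at most $N/16$ tangent or adjoint calls has the error $\|\hat g-g\|_{L^2}\ge ch^\nu$ for some data satisfying $(A_1)$.*

**Proof:** Take $r=1$ and $\varphi=z$ in (12). The shifts were chosen such that the quadrature is exact. Hence, (13) also holds for the continuous Jacobian applied to the indicator function of $[\xi_1,\xi_1+H]$. Its $z$-component is the gradient, and (14) applies. □

## 6 Forward mode of AD for higher derivatives

A *tangent call of order $a$* returns one directional derivative $f^{(a)}(y,u)[v_1,\dots,v_a]$ with $v_i\in\mathbb R^{n+1}$. For fixed $a$, repeated use of the forward mode provides it at a fixed multiple of the cost of $f$.

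Let $(A_k)$ hold. For $d\in L^\infty$ and $1\le l\le k$, put $s_l=D^l\psi(u)[d,\dots,d]/l!$. Mixed derivatives follow from these by polarization. Taylor expansion of (1) gives
$$s_l(t)=\int_0^tAs_l\,d\tau+\sum\int_0^tG_{a,i}[s_{l_1},\dots,s_{l_a}]\,d(\tau)^i\,d\tau,\qquad G_{a,i}=\frac{\partial_y^a\partial_u^if(y,u)}{a!\,i!}. \tag{15}$$
The sum extends over $a,i\ge0$ and $l_1,\dots,l_a\ge1$ with $l_1+\dots+l_a+i=l$ and $(a,i)\ne(1,0)$. It involves only $s_1,\dots,s_{l-1}$.

Each coefficient $G$ in (15), including $A$, is bounded by $C$ in $W^{\nu,\infty}$. Replacing $y$ by $y_h$ gives a function $G_h$ with $\|G_h-G\|\le Ch^\nu$. Its action on given vectors at a given time costs $\mathcal O(1)$ calls.

We will show that the computed sensitivities stay in ellipsoids with rapidly decreasing axes, and that the coefficients need to be sampled finely only along the long axes. Let
$$p=\frac1{\nu+1/4}<1,\qquad\|X\|_p^p=\sum_j\sigma_j(X)^p .$$
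For operators of finite rank between Hilbert spaces, one has
$$\|X+Y\|_p^p\le\|X\|_p^p+\|Y\|_p^p,\qquad\|X\|_p^p\le(\operatorname{rank}X)^{1-p/2}\|X\|_F^p. \tag{16}$$
The first inequality can be found in [17], and the second is Hölder's inequality. If $X$ maps into $\mathbb R^n$, its polar decomposition reads $X=EV$, where $E=(XX^*)^{1/2}$, $\|E\|_p=\|X\|_p$, and $\|V\|\le1$. All matrices called $E$ in this section are symmetric and positive semidefinite.

**Lemma 6.1 (One integration).** *Let $G$ be an $a$-linear coefficient in (15), and let $0<M\le N$. Let $E_1,\dots,E_a$ be given, and put $\pi=\prod_m\|E_m\|_p$. Once $y_0,\dots,y_N$ are known, at most $CM$ calls yield an $a$-linear coefficient $\hat G(t)$ and a matrix $E'$ with $\|E'\|_p\le C\pi$ such that the following holds. For all bounded measurable $\xi_m:[0,1]\to\mathbb R^n$ and all $e\in L^2$,*
$$\big|(G-\hat G)[E_1\xi_1,\dots,E_a\xi_a]\big|\le C\pi M^{-\nu}\prod_m|\xi_m|, \tag{17}$$
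$$\int_0^t\hat G[E_1\xi_1,\dots,E_a\xi_a]\,e\,d\tau=E'\xi'(t)\quad\text{with}\quad|\xi'(t)|^2\le\int_0^te^2\prod_m|\xi_m|^2\,d\tau. \tag{18}$$
*For $M<1$, one has $\hat G=0$.*

**Proof:** We may normalize $\|E_m\|_p=1$. Then the $i$th largest eigenvalue of $E_m$ is at most $i^{-1/p}$. Let $P_{m,j}$ project onto the eigenvectors with indices $2^j\le i<2^{j+1}$. Thus,
$$\operatorname{rank}P_{m,j}\le2^j,\qquad\|P_{m,j}E_m\|\le2^{-j/p}.$$
For a multi-index $\mathbf j=(j_1,\dots,j_a)$ with sum $|\mathbf j|$, put $\lambda(\mathbf j)=\lfloor\log_2M-\theta|\mathbf j|\rfloor\le L$. With the convention $Q_\lambda=0$ for $\lambda<0$, we define
$$\hat G=\sum_{\mathbf j}(Q_{\lambda(\mathbf j)}G_h)[P_{1,j_1}\cdot,\dots,P_{a,j_a}\cdot].$$
For $a=0$, the sum consists of one term with $|\mathbf j|=0$.

The term with index $\mathbf j$ requires the values of $G_h$ on at most $2^{|\mathbf j|}$ tuples of eigenvectors at no more than $\nu M2^{-\theta|\mathbf j|}$ nodes. Since $\theta>1$, this amounts to at most $CM$ calls in total.

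By (5), one has $\|G-Q_\lambda G_h\|\le C2^{-\lambda\nu}$, and this bound is trivially true for $\lambda<0$. Hence, the left-hand side of (17) is at most
$$CM^{-\nu}\sum_{\mathbf j}2^{(\theta\nu-1/p)|\mathbf j|}\prod_m|\xi_m| .$$
Since $\theta\nu-1/p=-1/8$, this proves (17).

Let $\mu$ run through the tuples of orthonormal eigenvectors of $E_1,\dots,E_a$, and let $\sigma_\mu$ be the product of the corresponding eigenvalues. Then $\sum_\mu\sigma_\mu^p=1$. Define $X_\mu:L^2\to\mathbb R^n$ by $X_\mu\omega=\int_0^1\hat G[\mu]\,\omega\,d\tau$.

The function $\hat G[\mu]$ is the sum of the corrections $D_i(G_h[\mu])$ over $0\le i\le\lambda$ for some $\lambda\le L$. The $i$th correction defines an operator of rank at most $\nu2^i$. By (5), its Hilbert-Schmidt norm is at most $C2^{-i\nu}$. Therefore, (16) gives
$$\|X_\mu\|_p^p\le C\sum_{i\ge0}2^{i(1-p(\nu+1/2))}\le C .$$
The row operator $X=(\sigma_\mu X_\mu)_\mu$ on $\bigoplus_\mu L^2$ then satisfies $\|X\|_p^p\le C\sum_\mu\sigma_\mu^p=C$. Let $X=E'V$ be its polar decomposition.

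The integral in (18) equals $X\omega$, where $\omega_\mu$ is the product of $e\,1_{[0,t]}$ and the coordinates of $\xi_1,\dots,\xi_a$ along the eigenvectors in $\mu$. The squared norm of $\omega$ is the last integral in (18). Hence, $\xi'(t)=V\omega$ has the required property. □

**Theorem 6.2 (Cheap higher derivatives).** *Let Assumption $(A_k)$ hold. From at most $CN$ tangent calls of order at most $k$, one can construct maps $d\mapsto\hat s_l$ that are evaluated without further calls and satisfy*
$$\max_{0\le t\le1}|\hat s_l(t)-s_l(t)|\le Ch^\nu\|d\|_{L^{2k}}^l\qquad\text{for all }d\in L^\infty,\quad1\le l\le k .$$
*If $f$ is affine in $u$, the norm of $L^{2k}$ may be replaced by that of $L^2$.*

**Proof:** The maps constructed below are homogeneous of degree $l$, so we may assume that $d$ has norm at most one. Then all powers $d^i$ in (15) have $L^2$ norm at most one. In the affine case, only $i\le1$ occurs.

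We call a family of curves $x$, indexed by $d$, *confined* if $x(t)=E\xi(t)$ with $|\xi(t)|\le1$, where $E$ is a known matrix independent of $d$ and $\|E\|_p\le C$. A sum of boundedly many confined families is confined. To see this, apply (16) and the polar decomposition to a suitable multiple of the row of their matrices.

We construct confined families $\hat s_l$ with error $Ch^\nu$ by induction on $l$. In each term of the sum in (15), replace the $s_{l_m}$ by the families $\hat s_{l_m}$ that are already available. Replace $G$ by the coefficient $\hat G$ of Lemma 6.1 with $M=N$, and take $e=d^i$. For $l=1$, only $a=0$ occurs. By (18), the resulting sum $x_0=E_0\xi_0$ is confined. By (17) and the induction hypothesis, it differs from the sum in (15) by at most $Ch^\nu$.

It remains to account for the term $\int As_l$. For $m=0,1,\dots$, apply Lemma 6.1 to $A$ and $E_m$ with $M=2^{-m}N$. Call the results $\hat A_m$ and $E_{m+1}$, and put
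$$x_{m+1}(t)=\int_0^t\hat A_mx_m\,d\tau .$$
This takes at most $CN\sum_m2^{-m}$ calls, and it terminates because $\hat A_{L+1}=0$. By (18) with $e=1$ and induction on $m$, there is a constant $C_1$ with
$$x_m=E_m\xi_m,\qquad\|E_m\|_p\le C_1^{m+1},\qquad|\xi_m(t)|^2\le t^m/m! .$$

We set $\hat s_l=\sum_{m=0}^{L+1}x_m$. From (17), we obtain
$$\Big|\hat s_l(t)-x_0(t)-\int_0^tA\hat s_l\,d\tau\Big|=\Big|\sum_{m=0}^{L+1}\int_0^t(\hat A_m-A)x_m\,d\tau\Big|\le Ch^\nu\sum_{m\ge0}\frac{(2^\nu C_1)^m}{\sqrt{m!}}\le Ch^\nu .$$
Gronwall's inequality now gives $|\hat s_l-s_l|\le Ch^\nu$.

To see that $\hat s_l$ is confined, let $X$ be the row of the matrices $2^{m+1}(m!)^{-1/2}E_m$. Then $\hat s_l(t)$ is the image under $X$ of the vector with components $2^{-m-1}\sqrt{m!}\,\xi_m(t)$, whose norm is at most one. By (16),
$$\|X\|_p^p\le\sum_{m\ge0}(2C_1)^{(m+1)p}(m!)^{-p/2}\le C .$$
The polar decomposition of $X$ completes the induction. None of the matrices and none of the calls depend on $d$. □

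In particular, if $\varphi''$ is bounded and Lipschitz continuous, one obtains the complete Hessian
$$D^2J(u)[d,d]=2\nabla\varphi(y(1))\cdot s_2(1)+\varphi''(y(1))[s_1(1),s_1(1)]$$
to order $\nu$ from $\mathcal O(N)$ calls. The case $k=1$ gives the sensitivity at all times, as needed for path constraints.

## 7 Illustration of the operation count

The parameters in Theorem 4.2(a) were chosen to keep the proof short, and they lead to large constants. Variant (b) needs no projections and has small cost constants. We count its Runge-Kutta steps for $\nu=2$, treating each evaluation of $B_h$ as two steps.

Level $j$ has at most $3\cdot2^j$ nodes, and $\beta_j=\min\{1,2^{1-j}\}$. Hence, Step 1 takes at most
$$\sum_{j=0}^L3\cdot2^j\big(3+N\beta_j^{5/4}\big)\le\Big(21+\frac6{1-2^{-1/4}}\Big)N<59N$$
steps. Step 3 takes at most $2N$ steps on each level $j\ge2$. Including the simulation itself, the total is less than $2L+58$ sweeps of $N$ steps.

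**Table 1** Forward sweeps for the complete Jacobian, $\nu=2$

| $N$ | One sweep for each unit direction | Bound for Algorithm 1, variant (b) |
|---|---|---|
| $2^{10}$ | 1 024 | 78 |
| $2^{14}$ | 16 384 | 86 |
| $2^{18}$ | 262 144 | 94 |

These numbers are operation counts. They are not results of numerical experiments, and they do not compare the error constants of the two approaches.

## 8 Conclusion

This paper determines the cost of forward differentiation for smooth nonstiff control problems. To the order of the Runge-Kutta method, and in the $L^2$ operator norm, the complete Jacobian of the final state costs a bounded number of simulations, independently of the state dimension and of the number of control values. Counted in evaluations, the same holds for derivatives of the trajectory of any fixed order.

For the choice between the continuous and the discrete gradient, we obtain a precise answer as far as the cost of the forward mode is concerned. An approximation of order $\nu$ to either gradient takes $\mathcal O(N)$ evaluations. Reducing the error in the discrete gradient by a further factor $\delta$ multiplies the worst-case cost by $\delta^{-2/(2\nu+1)}$, until the cost $N\min\{n,N\}$ of the exact discrete gradient is reached.

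Several questions remain open. In the maximum norm, our bounds for the curve $S$ contain logarithmic factors, and we do not know whether they are necessary. For Theorems 5.2 and 6.2, we have not shown that the linear algebra is as cheap as the evaluations. Finally, the coarse explicit steps rely on the absence of stiffness, so semi-discretized partial differential equations require a separate analysis.

## References

1. W. Baur and V. Strassen, "The complexity of partial derivatives," Theoret. Comput. Sci., vol. 22, pp. 317–330, 1983.
2. A.G. Baydin, B.A. Pearlmutter, D. Syme, F. Wood, and P. Torr, "Gradients without backpropagation," arXiv:2202.08587, 2022.
3. P.B. Bochev and C. Scovel, "On quadratic invariants and symplectic structure," BIT, vol. 34, pp. 337–345, 1994.
4. J.F. Bonnans and J. Laurent-Varin, "Computation of order conditions for symplectic partitioned Runge-Kutta schemes with application to optimal control," Numer. Math., vol. 103, pp. 1–10, 2006.
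5. N. Boullé, D. Halikias, S.E. Otto, and A. Townsend, "Operator learning without the adjoint," J. Mach. Learn. Res., vol. 25, 2024.
6. H.-J. Bungartz and M. Griebel, "Sparse grids," Acta Numer., vol. 13, pp. 147–269, 2004.
7. A. Cohen, R. DeVore, and C. Schwab, "Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's," Anal. Appl., vol. 9, pp. 11–47, 2011.
8. T. Daun and S. Heinrich, "Complexity of parametric initial value problems in Banach spaces," J. Complexity, vol. 30, pp. 392–429, 2014.
9. R. Griesse and A. Walther, "Evaluating gradients in optimal control: Continuous adjoints versus automatic differentiation," J. Optim. Theory Appl., vol. 122, pp. 63–86, 2004.
10. A. Griewank and A. Walther, *Evaluating Derivatives: Principles and Techniques of Algorithmic Differentiation*, 2nd ed., SIAM, Philadelphia, 2008.
11. W.W. Hager, "Runge-Kutta methods in optimal control and the transformed adjoint system," Numer. Math., vol. 87, pp. 247–282, 2000.
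12. E. Hairer, S.P. Nørsett, and G. Wanner, *Solving Ordinary Differential Equations I: Nonstiff Problems*, 2nd ed., Springer, Berlin, 1993.
13. D. Halikias, M.E. Hochstenbach, and A. Townsend, "Transpose-free linear algebra," arXiv:2606.01335, 2026.
14. S. Heinrich, "Multilevel Monte Carlo methods," in *Large-Scale Scientific Computing*, Lecture Notes in Comput. Sci. 2179, Springer, 2001, pp. 58–67.
15. C. Himpe, T. Leibner, and S. Rave, "Hierarchical approximate proper orthogonal decomposition," SIAM J. Sci. Comput., vol. 40, pp. A3267–A3292, 2018.
16. Y. Ma, V. Dixit, M. Innes, X. Guo, and C. Rackauckas, "A comparison of automatic differentiation and continuous sensitivity analysis for derivatives of differential equation solutions," arXiv:1812.01892, 2018.
17. C.A. McCarthy, "$c_p$," Israel J. Math., vol. 5, pp. 249–271, 1967.
18. A. Sandu, "On the properties of Runge-Kutta discrete adjoints," in *Computational Science – ICCS 2006*, Lecture Notes in Comput. Sci. 3994, Springer, 2006, pp. 550–557.
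19. J.M. Sanz-Serna, "Symplectic Runge-Kutta schemes for adjoint equations, automatic differentiation, optimal control, and more," SIAM Rev., vol. 58, pp. 3–33, 2016.
20. F. Sapienza et al., "Differentiable programming for differential equations: A review," arXiv:2406.09699, 2024.
21. S.A. Smolyak, "Quadrature and interpolation formulas for tensor products of certain classes of functions," Soviet Math. Dokl., vol. 4, pp. 240–243, 1963.
22. A. Walther, "Automatic differentiation of explicit Runge-Kutta methods for optimal control," Comput. Optim. Appl., vol. 36, pp. 83–108, 2007.
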